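\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\nb}{[\,b\,]}
\newcommand{\db}{\langle\, b\,\rangle}
\newcommand{\At}{\mathsf{At}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\LB}{\mathsf{L}_B}
\newcommand{\LF}{\mathsf{L}_F}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\fr}{\mathsf{fr}}
\newcommand{\la}{\mathsf{la}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Delay}{\mathsf{Delay}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

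\begin{document}

\title{The meta-modal logic of chains of bisimulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burrieza, Soler-Toscano and Yuste-Ginel added to basic modal logic a modality $\nb$ that follows a bisimulation between two Kripke models. They axiomatised the resulting logic, proved it PSPACE-complete, and asked what happens with $n$ or $\omega$ models. We answer this question for chains, in which each model is linked to the next by a bisimulation. First, we give a strongly complete calculus for every length $2\le n\le\omega$. Second, we prove that satisfiability is PSPACE-complete for each fixed finite $n$ and NEXPTIME-complete for $\omega$. Third, we prove that global consequence is $(n-1)$-EXPTIME-complete for each fixed finite $n\ge2$ and undecidable for $\omega$. Finally, when every link is the largest bisimulation and there are infinitely many atoms, one more axiom scheme gives weak completeness, compactness fails, and satisfiability is PSPACE-complete for all lengths, $\omega$ included.
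\end{abstract}

\section{Introduction}

Modal languages are a convenient means of describing relational structures, and bisimulations mark the limits of what they can describe \cite{BRV}. A bisimulation is itself a relation between worlds, so it can also interpret a modal operator. Statements about modal logic, such as the invariance of truth under bisimulation, then become formulas of a modal logic.

Burrieza, Soler-Toscano and Yuste-Ginel \cite{BSY} developed this idea under the name of \emph{meta-modal logic}. Their structures, called bi-models, consist of two Kripke models and a bisimulation $Z$ from the first to the second. The formula $\nb A$ says that $A$ holds at all $Z$-successors. Their main results are a strongly complete calculus $\LB$ and the PSPACE-completeness of satisfiability. The first open challenge they list is to pass from two models to $n$ or $\omega$ models, and to determine the complexity of the resulting logics if these are decidable. They also ask for a treatment of bisimilarity, the largest bisimulation.

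We read the first challenge as a question about \emph{$n$-chains}: sequences of $n$ Kripke models, each linked to the next by a non-empty bisimulation. Such sequences arise whenever a model is transformed in several truth-preserving steps. The decision procedure of \cite{BSY} eliminates $\nb$, using the fact that all $Z$-successors of a world satisfy the same formulas. This fact already fails for three models (Example~\ref{ex:three}), so a different method is needed.

Besides satisfiability we consider \emph{global consequence}: given $G$ and $H$, is $H$ valid in every $n$-chain in which $G$ is valid? Our main result is the following. The models are arbitrary Kripke models with one accessibility relation, and $n$ is fixed rather than part of the input.

\begin{theorem}\label{thm:main}
Let $2\le n\le\omega$.
\begin{enumerate}
\item The calculus $\LB^n$ of Section~\ref{sec:axioms} is sound and strongly complete for local consequence over $n$-chains.
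\item Satisfiability over $n$-chains is PSPACE-complete if $n$ is finite. It is NEXPTIME-complete if $n=\omega$, even for formulas without nested $\square$.
\item Global consequence over $n$-chains is $(n-1)$-EXPTIME-complete if $n$ is finite. It is undecidable if $n=\omega$.
\end{enumerate}
\end{theorem}

For $n=2$, items 1 and 2 are the main results of \cite{BSY}. Item 2 shows that their PSPACE bound survives any fixed number of further models, while by item 3 each further model adds exactly one exponential to global reasoning. We also address bisimilarity. With denumerably many atoms, chains of largest bisimulations validate the same formulas as chains of partial functions, and their satisfiability problem is PSPACE-complete even for $n=\omega$ (Theorem~\ref{thm:max}).

Section~\ref{sec:background} fixes notation and Section~\ref{sec:logic} introduces chains and their calculi. Sections~\ref{sec:completeness}, \ref{sec:local} and \ref{sec:global} prove the three items of Theorem~\ref{thm:main} in turn. Section~\ref{sec:max} treats bisimilarity. Section~\ref{sec:related} compares our results and methods with earlier ones, and Section~\ref{sec:conclusion} concludes.

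\section{Background}\label{sec:background}

Let $\At$ be a denumerable set of atoms. Formulas are those of \cite{BSY}:
\[
A::=p\mid\bot\mid(A\to A)\mid\square A\mid\nb A\qquad(p\in\At).
\]
The other connectives and the duals $\lozenge$ and $\db$ are abbreviations. A formula without $\nb$ is \emph{basic}. The \emph{$\square$-depth} of a formula is its maximal nesting of $\square$, ignoring $\nb$; the \emph{$\nb$-depth} is defined symmetrically.

A \emph{bimodal model} $(W,R,Z,V)$ is a Kripke model in which $R$ interprets $\square$ and $Z$ interprets $\nb$. A formula is \emph{valid} in it if it holds at every world. We consider three conditions, each for all $w,w'$ with $wZw'$.
\begin{description}
\item[\textsf{harmony}] $w$ and $w'$ satisfy the same atoms.
\item[\textsf{forth}] If $wRv$, there is $v'$ with $w'Rv'$ and $vZv'$.
\item[\textsf{back}] If $w'Rv'$, there is $v$ with $wRv$ and $vZv'$.
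\end{description}
Together they say that $Z$ is a bisimulation, so that $Z$-related worlds satisfy the same basic formulas. A set of worlds is \emph{$R$-closed} if it contains all $R$-successors of its members.

Put $\exp_0(m)=m$ and $\exp_{h+1}(m)=2^{\exp_h(m)}$. The class $h$-EXPTIME is deterministic time $\exp_h(\mathrm{poly})$. Hardness refers to polynomial-time many-one reductions. We use the following known results.
\begin{enumerate}
\item[(F1)] Satisfiability in the basic modal logic $K$ is PSPACE-complete \cite{Ladner}, and every satisfiable basic formula holds at the root of a finite tree \cite{BRV}. Nondeterministic polynomial space equals PSPACE \cite{Savitch}.
\item[(F2)] For $h\ge0$, every language in $(h+1)$-EXPTIME is accepted by a one-tape alternating Turing machine that halts on all branches and uses space $\exp_h(\mathrm{poly})$ \cite{CKS}.
\item[(F3)] A \emph{tile system} is a finite set $\Theta$ with relations $\Hor,\Ver\subseteq\Theta^2$. A tiling of a grid assigns tiles to its points so that horizontal neighbours are in $\Hor$ and vertical neighbours in $\Ver$. It is undecidable whether a given system tiles $\mathbb N\times\mathbb N$ \cite{Berger}. It is NEXPTIME-complete whether a given system tiles the $2^m\times2^m$ square with a given tile at the origin, for $m$ given in unary \cite{Furer}.
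\end{enumerate}

\section{A modal logic for chains of bisimulations}\label{sec:logic}

\subsection{Semantics}

We identify a sequence of Kripke models with its disjoint union. Two relaxations of the main notion will be useful in proofs.

\begin{definition}[Chains]
Let $1\le n\le\omega$. A \emph{free $n$-chain} is a bimodal model satisfying \textsf{forth} and \textsf{back}, with $W$ partitioned into possibly empty \emph{layers} $W_i$ ($i<n$), such that every $R$-edge stays within a layer and every $Z$-edge goes from some $W_i$ to $W_{i+1}$. It is a \emph{weak $n$-chain} if it also satisfies \textsf{harmony}. For $n\ge2$, it is an \emph{$n$-chain} if, in addition, $Z_i=Z\cap(W_i\times W_{i+1})$ is non-empty whenever $i+1<n$.
\end{definition}

The $2$-chains are the bi-models of \cite{BSY}. A set of formulas is \emph{satisfiable over $n$-chains} if it holds at some world, in any layer, of some $n$-chain. We write $\Gamma\models_nA$ if $\Gamma\cup\{\neg A\}$ is not satisfiable over $n$-chains. We write $G\models^g_nH$ if $H$ is valid in every $n$-chain in which $G$ is valid.

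\begin{example}\label{ex:three}
In the last layer of a finite chain every formula $\nb B$ is true, so there every formula is equivalent to a basic one. Hence, in a bi-model, all $Z$-successors of a world satisfy the same formulas. Now take layers $\{w\}$, $\{u,v\}$, $\{z\}$, with $R$ empty, no true atoms, and $Z=\{(w,u),(w,v),(u,z)\}$. This is a $3$-chain, and $w$ satisfies $\db\db\top\land\db\nb\bot$. So the bisimilar worlds $u$ and $v$ can be told apart.
\end{example}

\subsection{Some basic model theory}

A \emph{$Z$-map} from a rooted tree $\T$ into a bimodal model is a function $f$ such that $f(x)Zf(y)$ whenever $y$ is a child of $x$.

\begin{lemma}[Transport]\label{lem:transport}
Let $f$ be a $Z$-map from $\T$ into a free chain, and let $f(x)Rv$. There is a $Z$-map $g$ with $g(x)=v$ and $f(y)Rg(y)$ for all $y\in\T$.
\end{lemma}
\begin{proof}
Define $g$ on the path from $x$ up to the root by \textsf{back}. Then extend it downwards to the other nodes by \textsf{forth}.
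\end{proof}

To \emph{pad} a weak $n$-chain is to add a fresh $Z$-path with one world in each layer, with no $R$-edges and no true atoms. The result is an $n$-chain, and truth at the old worlds is unchanged.

\begin{lemma}[Layering]\label{lem:layer}
Let $2\le n\le\omega$. Suppose that a bimodal model satisfies \textsf{harmony}, \textsf{forth} and \textsf{back} and, if $n$ is finite, has no $Z$-path of length $n$. Then each of its worlds satisfies the same formulas as some world of an $n$-chain.
\end{lemma}
\begin{proof}
Let $U_i$ be the set of endpoints of $Z$-paths of length $i$, so that $U_0=W$. By \textsf{back}, each $U_i$ is $R$-closed. The $Z$-successors of $U_i$ lie in $U_{i+1}$, and for finite $n$ the worlds of $U_{n-1}$ have none. Take $U_i\times\{i\}$ as layer $i$, and inherit $R$, $Z$ and $V$ from the first coordinate. This is a weak $n$-chain. The projection is a bounded morphism for both relations, so it preserves truth. Now pad.
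\end{proof}

\subsection{Axiom system}\label{sec:axioms}

The calculus $\LB^n$ has all propositional tautologies, modus ponens, the $K$ scheme and necessitation for both $\square$ and $\nb$, and the following schemes.
\begin{description}
\item[(FORTH)] $(\db A\land\lozenge\nb B)\to\db(A\land\lozenge B)$.
\item[(BACK)] $\db\lozenge A\to\lozenge\db A$.
\item[(HARM)] $l\to\nb l$, for every literal $l$.
\item[(NTS$_n$)] $\nb^n\bot$, present only if $n$ is finite.
\end{description}
Thus $\LB^2$ is the calculus $\LB$ of \cite{BSY}. As usual, $\Gamma\vdash_nA$ means that $B\to A$ is a theorem for some finite conjunction $B$ of members of $\Gamma$.

\section{Soundness and completeness}\label{sec:completeness}

Lemma~\ref{lem:layer} lets us work with the ordinary canonical model and introduce the layers afterwards.

\begin{theorem}[Strong completeness]\label{thm:complete}
For $2\le n\le\omega$, $\Gamma\vdash_nA$ iff $\Gamma\models_nA$.
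\end{theorem}
\begin{proof}
Each axiom is valid by the condition it is named after, (NTS$_n$) is valid because there are $n$ layers, and the rules preserve validity.

Conversely, consider the canonical bimodal model of $\LB^n$, whose worlds are the maximal consistent sets. Its truth lemma needs only the $K$ schemes and the rules \cite{BRV}. It satisfies \textsf{harmony} by (HARM), and for finite $n$ it has no $Z$-path of length $n$ by (NTS$_n$).

For \textsf{forth}, let $\Lambda Z\Lambda'$ and $\Lambda R\Delta$. We need the set $\{A:\square A\in\Lambda'\}\cup\{B:\nb B\in\Delta\}$ to be consistent. Both parts are closed under conjunction. So otherwise $A\land B$ is refutable for some $\square A\in\Lambda'$ and $\nb B\in\Delta$. Then $\db\square A\land\lozenge\nb B\in\Lambda$, and (FORTH) puts the refutable formula $\db(\square A\land\lozenge B)$ in $\Lambda$, a contradiction.

For \textsf{back}, let $\Lambda Z\Lambda'R\Delta'$. We need the set $\{A:\square A\in\Lambda\}\cup\{\db B:B\in\Delta'\}$ to be consistent. Otherwise $A\land\db B$ is refutable for some $\square A\in\Lambda$ and $B\in\Delta'$. But $\db\lozenge B\in\Lambda$, so $\lozenge\db B\in\Lambda$ by (BACK), and hence $\lozenge(A\land\db B)\in\Lambda$, a contradiction.

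By Lemma~\ref{lem:layer}, every consistent set is satisfiable over $n$-chains.
\end{proof}

\section{Decidability and complexity}\label{sec:local}

Given a finite set $\Sub$ closed under subformulas, a \emph{type} is a set $t\subseteq\Sub$ such that $\bot\notin t$ and, for $B\to C\in\Sub$, we have $B\to C\in t$ iff $B\notin t$ or $C\in t$. The type $\tp(w)$ of a world is the set of members of $\Sub$ true at it.

\subsection{Upper bounds}

Fix a formula $A$. Let $\Sub$ be its set of subformulas, $s=|\Sub|$, and $d<s$ its $\square$-depth. Let $k$ be its $\nb$-depth if $n=\omega$, and the minimum of its $\nb$-depth and $n-1$ otherwise. If $A$ holds at a world of layer $i$, it still holds there after deleting all layers other than $i,\dots,i+k$. We call this \emph{truncation}.

We record the relevant $Z$-descendants of a world in a finite tree. The point is that an $R$-step requires only $s$ new children per node.

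\begin{definition}[Snapshots and certificates]
A \emph{snapshot} is a finite rooted tree $\T$ of height at most $k$, with a labelling $\lambda$ by types that all contain the same atoms, such that for $\nb B\in\Sub$,
\[
\nb B\in\lambda(x)\quad\text{iff}\quad B\in\lambda(y)\text{ for all children $y$ of $x$}.
\]
A \emph{certificate} is a finite tree of height at most $d$ whose nodes $\alpha$ carry snapshots $(\T_\alpha,\lambda_\alpha)$. The root of the root snapshot must have $A$ in its label, and every $\alpha$ of depth $j$ must satisfy the following.
\begin{enumerate}
\item[(C1)] Each node of $\T_\alpha$ has at most $(j+1)s$ children.
\item[(C2)] If $\beta$ is a child of $\alpha$, then $\T_\alpha$ is a subtree of $\T_\beta$ with the same root, and $\square B\in\lambda_\alpha(x)$ implies $B\in\lambda_\beta(x)$ for all $x\in\T_\alpha$.
\item[(C3)] If $j<d$, the children of $\alpha$ are indexed by the pairs $(x,\square B)$ with $x\in\T_\alpha$ and $\square B\in\Sub\setminus\lambda_\alpha(x)$. The child $\beta$ with index $(x,\square B)$ has $B\notin\lambda_\beta(x)$.
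\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert}
$A$ is satisfiable over $n$-chains iff it has a certificate.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Let $A$ hold at $w$ in a truncated chain, which has no $Z$-path of length $k+1$. We build the certificate together with $Z$-maps $f_\alpha$ on $\T_\alpha$, and set $\lambda_\alpha=\tp\circ f_\alpha$.

To \emph{saturate} a finite tree with a $Z$-map $f$, process it level by level from the root, including the nodes added on the way. For each node $x$ and each $\nb B\in\Sub$ false at $f(x)$, add a child of $x$ and map it to a $Z$-successor of $f(x)$ refuting $B$. Each node gains at most $s$ children, the height stays at most $k$, and by \textsf{harmony} the result is a snapshot.

For the root snapshot, saturate a single node mapped to $w$. Given $\alpha$ of depth less than $d$ and a pair $(x,\square B)$ as in (C3), choose $v$ refuting $B$ with $f_\alpha(x)Rv$. Lemma~\ref{lem:transport} gives a $Z$-map $g$ on $\T_\alpha$ with $g(x)=v$ and $f_\alpha(y)Rg(y)$ for all $y$. Saturate it to obtain $\T_\beta$ and $f_\beta$. Conditions (C1)--(C3) hold by construction.

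$(\Leftarrow)$ Take as worlds the pairs $(\alpha,x)$ with $x\in\T_\alpha$, and let the atoms true at $(\alpha,x)$ be those in $\lambda_\alpha(x)$. Put $(\alpha,x)R(\beta,x)$ if $\beta$ is a child of $\alpha$, and $(\alpha,x)Z(\alpha,y)$ if $y$ is a child of $x$ in $\T_\alpha$. Then \textsf{harmony} holds and there is no $Z$-path of length $k+1$. If $(\alpha,x)Z(\alpha,y)$, the $R$-successors of these two worlds are $(\beta,x)$ and $(\beta,y)$ for the children $\beta$ of $\alpha$, and $(\beta,x)Z(\beta,y)$ by (C2). This gives \textsf{forth} and \textsf{back}.

Let $\alpha$ have depth $j$ and let $B\in\Sub$ have $\square$-depth at most $d-j$. By induction on $B$, it holds at $(\alpha,x)$ iff $B\in\lambda_\alpha(x)$. The $\nb$ case is the snapshot condition. In the $\square$ case we have $j<d$, and (C2) and (C3) apply. So $A$ holds at some world, and Lemma~\ref{lem:layer} applies.
\end{proof}

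\begin{proposition}\label{prop:upper}
Satisfiability over $n$-chains is in PSPACE for finite $n$, and in NEXPTIME for $n=\omega$.
\end{proposition}
\begin{proof}
By (C1), each snapshot in a certificate has at most $N=(s^2+1)^k$ nodes. By (C3), there are at most $(sN+1)^d$ snapshots. As $k,d\le s$, a whole certificate has size $2^{O(s^2\log s)}$, so it can be guessed and checked in exponential time.

For fixed finite $n$, we have $k\le n-1$, so $N$ is polynomial in $s$. Guess and check the certificate depth first. Only the at most $d+1$ snapshots on the current branch are stored, each with a pointer to the pair $(x,\square B)$ being treated. This takes nondeterministic polynomial space, and (F1) applies.
\end{proof}

\subsection{Lower bounds}

A basic formula is satisfiable in $K$ iff it is satisfiable over $n$-chains, since any Kripke model can be padded. This gives PSPACE-hardness for every $n$. The next proposition completes the proof of Theorem~\ref{thm:main}(2).

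\begin{proposition}\label{prop:nexp}
Satisfiability over $\omega$-chains is NEXPTIME-hard for formulas of $\square$-depth one.
\end{proposition}
\begin{proof}
Take an instance of the square tiling problem in (F3) and put $D=2m$. A \emph{record} is a string of $\ell$ bits. Its first $D$ bits give a position in the square, and the others code a tile. There is a Boolean formula $\varphi(\bar x,\bar y)$ of polynomial size which says of two records that:
\begin{itemize}
\item both carry codes of tiles;
\item if $\bar x$ is at the origin, it carries the prescribed tile;
\item if $\bar y$ is at the right or upper neighbour of $\bar x$, their tiles are in $\Hor$ or $\Ver$, respectively.
\end{itemize}
By \textsf{harmony}, atoms cannot distinguish the $Z$-descendants of a world, so we store records in the shape of $Z$. Put $X_i=\db^i\nb\bot$ for $1\le i\le\ell$. The record $\rho(y)$ of a world $y$ is the list of truth values of $X_1,\dots,X_\ell$ at $y$. With atoms $p_1,\dots,p_\ell$, let $A$ be the conjunction of
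\begin{gather}
\bigwedge_{j<D}\nb^j\bigl(\db\nb^{D-j-1}X_{j+1}\land\db\nb^{D-j-1}\neg X_{j+1}\bigr),\label{eq:a1}\\
\nb^D\bigwedge_{i}\bigl((X_i\to\square X_i)\land(\neg X_i\to\square\neg X_i)\bigr),\label{eq:a2}\\
\nb^D\Bigl(\lozenge\bigwedge_{i}(p_i\leftrightarrow X_i)\ \land\ \square\varphi(\bar X,\bar p)\Bigr).\label{eq:a3}
\end{gather}

Suppose $A$ holds at $w$, and let $Y$ be the set of endpoints of $Z$-paths of length $D$ from $w$. By \eqref{eq:a1}, choosing one bit at each step, every position occurs in the record of some member of $Y$. Let $y,y'\in Y$. By \eqref{eq:a2} and \eqref{eq:a3}, $y'$ has an $R$-successor $v'$ at which $\bar p$ has value $\rho(y')$. Apply Lemma~\ref{lem:transport} to the tree formed by two paths from $w$, one to $y$ and one to $y'$. It yields an $R$-successor $v$ of $y$ that has a common $Z$-ancestor with $v'$. By \textsf{harmony}, $\bar p$ has value $\rho(y')$ at $v$, and by \eqref{eq:a2}, $\rho(v)=\rho(y)$. So $\varphi(\rho(y),\rho(y'))$ holds by \eqref{eq:a3}. Choosing one member of $Y$ for each position gives a tiling.

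Conversely, take a tiling. Let $Y$ be the set of leaves of the full binary tree of height $D$. Identify them with the positions, so that the tiling gives each $y\in Y$ a record $r_y$. For each $i$ such that bit $i$ of $r_y$ is $1$, hang a fresh path of length $i$ below $y$. Call the resulting tree $\T$. Take the worlds $\T\times(Y\cup\{*\})$. Let $Z$ move to a child in the first coordinate and fix the second, and put $(x,*)R(x,y)$ for all $x\in\T$ and $y\in Y$. Give $\bar p$ the value $r_y$ at $(x,y)$, and make no atom true at $(x,*)$. The three bisimulation conditions hold, and $\rho(y,z)=r_y$ for all $y\in Y$ and all $z$. Hence $A$ holds at $(\mathrm{root},*)$, and Lemma~\ref{lem:layer} gives an $\omega$-chain.
\end{proof}

\section{Global consequence}\label{sec:global}

A global premise can force arbitrarily long $R$-paths, along which the snapshots keep growing. We show that the cost is one exponential per link. Padding may destroy the validity of a premise, so in this section the non-emptiness of each $Z_i$ has to be checked separately.

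\subsection{Upper bound}

\begin{proposition}\label{prop:gupper}
For finite $n\ge2$, the relation $\models^g_n$ is in $(n-1)$-EXPTIME.
\end{proposition}
\begin{proof}
Let $\Sub$ be the set of subformulas of $G$ and $H$, and $s=|\Sub|$. We define \emph{$i$-profiles} by downward recursion on $i<n$. An $i$-profile $x$ consists of the index $i$, a type $t_x$ containing $G$, and a set of $(i+1)$-profiles, called its \emph{children}, such that:
\begin{itemize}
\item the type of each child contains the same atoms as $t_x$;
\item for $\nb B\in\Sub$, we have $\nb B\in t_x$ iff $B\in t_y$ for all children $y$;
\item there is no child if $i=n-1$, and at most one if $i=n-2$.
\end{itemize}
There are $2^{O(s)}$ profiles with index $n-1$ or $n-2$, and each earlier index adds one exponential. So there are at most $\exp_{n-1}(O(s))$ profiles. For $i$-profiles $x$ and $y$, define recursively $x\rightsquigarrow y$ to hold if $\square B\in t_x$ implies $B\in t_y$, and every child $x'$ of $x$ has $x'\rightsquigarrow y'$ for some child $y'$ of $y$.

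Let $\mathcal S$ be a set of profiles. A \emph{thread} is a sequence $(x_i,\dots,x_j)$ in which $x_i\in\mathcal S$ is an $i$-profile and each later entry is a child of its predecessor. Its type is $t_{x_j}$ and its layer is $j$. The model $\M(\mathcal S)$ has the threads as worlds, with the atoms of their types. The relation $Z$ extends a thread by one entry, and
\[
(x_i,\dots,x_j)R(y_i,\dots,y_j)\quad\text{iff}\quad x_e\rightsquigarrow y_e\text{ for all }i\le e\le j.
\]
This is a weak $n$-chain: \textsf{forth} is the last clause in the definition of $\rightsquigarrow$, and \textsf{back} follows by removing last entries.

Call $\mathcal S$ \emph{good} if, whenever the type of a thread omits some $\square B\in\Sub$, the type of one of its $R$-successors omits $B$. If $\mathcal S$ is good, induction on formulas shows that each thread satisfies exactly those members of $\Sub$ that lie in its type. In particular, $G$ is valid in $\M(\mathcal S)$.

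Start with all profiles, and repeatedly delete the first entry of a thread that violates goodness. No member of a good set is ever deleted, so the process ends with the largest good set $\mathcal S^*$. As $n$ is fixed, it takes time polynomial in the number of profiles. It remains to show that $G\not\models^g_nH$ iff $\M(\mathcal S^*)$ has every $Z_i$ non-empty and has a thread whose type omits $H$.

If the latter holds, $\M(\mathcal S^*)$ is a countermodel. Conversely, take a countermodel. For $w\in W_i$, let $\pi(w)$ have index $i$, type $\tp(w)$ and children $\{\pi(v):wZv\}$. This is an $i$-profile. The bound for $i=n-2$ holds because the $Z$-successors of $w$ then lie in the last layer and agree on basic formulas, so they have the same type (Example~\ref{ex:three}). By \textsf{forth} and downward induction on the layer, $wRv$ implies $\pi(w)\rightsquigarrow\pi(v)$.

The set $\pi[W]$ is good. Indeed, each of its threads is the image of a $Z$-path $w_i,\dots,w_j$. If $\square B$ fails at $w_j$, choose an $R$-successor refuting $B$ and apply Lemma~\ref{lem:transport} to the path. The image of the new path is the required thread. Hence $\pi[W]\subseteq\mathcal S^*$. The images of a world refuting $H$ and of one edge from each $Z_i$ supply the required threads and edges.
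\end{proof}

\subsection{Lower bound for finite chains}

We first show that $h+1$ layers of a \emph{free} chain can measure an $h$-fold exponential distance along $R$. One further layer will then restore \textsf{harmony}. The use of each counter as a ruler for the next goes back to Stockmeyer \cite{Stockmeyer} and to Halpern and Vardi \cite{HV}. We organise it around machines with a queue of fixed length.

\begin{definition}[Queue machines]
A \emph{queue machine} $Q$ has a finite set of states, each existential or universal, an initial state $q_0$, and a finite alphabet $\Sigma$ containing two letters $\circ$ and $\bullet$. For each state $q$ and letter $a$ it has a set $\delta(q,a)$ of pairs $(q',c)$, where $q'$ is a state and $c\in\Sigma\setminus\{\circ,\bullet\}$.

For $T\ge1$, a \emph{$T$-configuration} is a pair $(q,a_0\cdots a_T)$, with \emph{front} letter $a_0$ and \emph{last} letter $a_T$. Its successors are the pairs $(q',a_1\cdots a_Tc)$ with $(q',c)\in\delta(q,a_0)$. A \emph{$T$-run} is a tree labelled by $T$-configurations, with $(q_0,\circ^T\bullet)$ at the root. Every node has at least one child, its children are labelled by successors of its label, and if its state is universal then all successors occur.
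\end{definition}

We use atoms $\st_q$, $\fr_a$ and $\la_a$ for the state, the front letter and the last letter. In this way a run is also a Kripke model. Put
\[
\Init(Q)=\st_{q_0}\land\la_\bullet,\qquad \Delay_T(Q)=\bigwedge_{a\in\Sigma}(\la_a\to\square^T\fr_a).
\]
Let $\Step(Q)$ be the conjunction of the following.
\begin{enumerate}
\item[(S1)] Exactly one $\st_q$, exactly one $\fr_a$ and exactly one $\la_a$ hold.
\item[(S2)] $\lozenge\top\land\bigl(\lozenge(\fr_\circ\lor\fr_\bullet)\to\fr_\circ\bigr)$.
\item[(S3)] $\st_q\land\fr_a\to\square\bigvee_{(q',c)\in\delta(q,a)}(\st_{q'}\land\la_c)$, for all $q$ and $a$.
\item[(S4)] $\st_q\land\fr_a\to\lozenge(\st_{q'}\land\la_c)$, for universal $q$ and $(q',c)\in\delta(q,a)$.
\end{enumerate}
Every $T$-run validates $\Step(Q)$ and $\Delay_T(Q)$, and satisfies $\Init(Q)$ at its root. For (S2), note that $\circ$ and $\bullet$ are never written. The converse is as follows.

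\begin{lemma}\label{lem:run}
Suppose $\Step(Q)$ and $\Delay_T(Q)$ hold throughout an $R$-closed set containing $w$, and $\Init(Q)$ holds at $w$. Then the tree of finite $R$-paths from $w$ can be labelled as a $T$-run, in such a way that the state of each path is given by the atom $\st_q$ true at its endpoint.
\end{lemma}
\begin{proof}
By (S2), every finite path from $w$ extends to an infinite path $w=w_0Rw_1R\cdots$. Let $q_t$, $a_t$ and $c_t$ be the state, front letter and last letter named at $w_t$. By $\Delay_T(Q)$, we have $a_{t+T}=c_t$. In particular $a_T=\bullet$, and applying (S2) backwards gives $a_{T-1}=\dots=a_0=\circ$. Thus $a_0\cdots a_{t+T}=\circ^Tc_0\cdots c_t$. The configuration $(q_t,a_t\cdots a_{t+T})$ therefore depends only on $w_0,\dots,w_t$, and we use it as the label of this path. It is initial for $t=0$. By (S3), consecutive labels are successors, and by (S4) all successors of a universal configuration occur.
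\end{proof}

We need one particular machine, a deterministic binary counter $C$. Its alphabet is $\{\circ,\bullet,0,1,\#\}$, its initial state is $\mathit{init}$, and its transitions are
\[
\begin{array}{lll}
(\mathit{init},\circ)\mapsto(\mathit{init},0), & (\mathit{init},\bullet)\mapsto(\mathit{inc},\#), & \\
(\mathit{inc},1)\mapsto(\mathit{inc},0), & (\mathit{inc},0)\mapsto(\mathit{copy},1), & (\mathit{inc},\#)\mapsto(\mathit{ring},\#),\\
(\mathit{copy},0)\mapsto(\mathit{copy},0), & (\mathit{copy},1)\mapsto(\mathit{copy},1), & (\mathit{copy},\#)\mapsto(\mathit{inc},\#).
\end{array}
\]
All other pairs go to $(\mathit{idle},0)$. The first $T+1$ steps produce the queue $0^T\#$. Each later round of $T+1$ steps increments a $T$-bit number, until it overflows. So $C$ is in state $\mathit{ring}$ exactly once, at time $(T+1)(2^T+1)$. Given $m\ge1$, put
\[
T_0=m,\qquad T_{h+1}=(T_h+1)(2^{T_h}+1).
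\]
Then $T_h\ge\exp_h(m)$.

The formula $\Delay_{T_h}(Q)$ is too long to write down. Instead, each world starts a counter at one of its $Z$-successors and hands it the last letter, which is returned when the counter rings. With new atoms $u_a$, define $\Run_0(Q)=\Step(Q)\land\Delay_m(Q)$, and let $\Run_{h+1}(Q)$ be the conjunction of $\Step(Q)$, $\nb\Run_h(C)$ and, for all letters $a$ of $Q$,
\begin{equation}\label{eq:timer}
\bigl(\la_a\to\db(\Init(C)\land u_a)\bigr)\ \land\ \nb(u_a\to\square u_a)\ \land\ \bigl(\db(u_a\land\st_{\mathit{ring}})\to\fr_a\bigr).
\end{equation}
The formula $\Run_h(Q)$ has $\nb$-depth $h$, and its size is polynomial in $h$, $m$ and the size of $Q$.

\begin{lemma}[Timers]\label{lem:timer}
For every queue machine $Q$ and every $h\ge0$:
\begin{enumerate}
\item If $\Run_h(Q)$ holds throughout an $R$-closed set $U$ in a free chain, then so does $\Delay_{T_h}(Q)$.
\item Every $T_h$-run of $Q$ is layer $0$ of a free $(h+1)$-chain in which $\Run_h(Q)$ holds throughout layer $0$.
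\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $h$, for all machines at once. Both items are clear for $h=0$. For the step, put $T=T_{h+1}$.

1. Let $U'$ be the set of $Z$-successors of members of $U$. By \textsf{back}, it is $R$-closed. The formulas $\Run_h(C)$ and $u_a\to\square u_a$ hold throughout $U'$, and by induction so does $\Delay_{T_h}(C)$. Suppose $v_0\in U$ satisfies $\la_a$ and $v_0R\cdots Rv_T$. By \eqref{eq:timer}, some $Z$-successor $x_0$ of $v_0$ satisfies $\Init(C)\land u_a$. By \textsf{forth}, there is a path $x_0R\cdots Rx_T$ with $v_tZx_t$ for all $t$. By Lemma~\ref{lem:run}, this path follows the computation of $C$ on $T_h$-configurations. So $x_T$ satisfies $\st_{\mathit{ring}}$, and it also satisfies $u_a$. By \eqref{eq:timer}, $v_T$ satisfies $\fr_a$.

2. Let $M$ be a $T$-run of $Q$, and let $\Sigma$ be the alphabet of $Q$. The computation of $C$ on $T_h$-configurations is a run with nodes $0,1,2,\dots$. Let $\N$ be the free $(h+1)$-chain given for it by induction. Take $M$ as layer $0$. Let layer $j+1$ consist of the triples $(v,a,x)$ with $v\in M$, $a\in\Sigma$ and $x$ in layer $j$ of $\N$. Put
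\begin{align*}
(v,a,x)\,R\,(v',a,x')&\quad\text{iff}\quad vRv'\text{ and }xRx',\\
(v,a,x)\,Z\,(v,a,y)&\quad\text{iff}\quad xZy,\\
v\,Z\,(v,a,t)&\quad\text{iff}\quad v\text{ has an ancestor at distance $t\ge0$ satisfying }\la_a.
\end{align*}
The atoms at $(v,a,x)$ are those at $x$, except that in layer $1$ the atom $u_c$ is true iff $c=a$.

Between layers of triples, \textsf{forth} and \textsf{back} are inherited from $\N$. If $vZ(v,a,t)$, the $R$-successors of $(v,a,t)$ are the triples $(v',a,t+1)$ with $vRv'$, and $v'Z(v',a,t+1)$ for each of them. So both conditions also hold for the first link.

Every node of $M$ has a child, so $(v,a,x)\mapsto x$ is a bounded morphism of frames for both relations. It respects the valuation except for the atoms $u_c$ in layer $1$, and these atoms occur in $\Run_h(C)$ only under $\nb$. Hence $\Run_h(C)$ holds throughout layer $1$.

It remains to check \eqref{eq:timer} at $v\in M$. The first conjunct is witnessed by $(v,a,0)$, and the second is immediate. For the third, a $Z$-successor satisfying $u_a\land\st_{\mathit{ring}}$ must be $(v,a,T)$. Then the ancestor of $v$ at distance $T$ has last letter $a$, so $v$ has front letter $a$.
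\end{proof}

Now fix a finite $n\ge2$ and a finite non-empty set $P$ of atoms. We code the atoms of a free $(n-1)$-chain by the existence of $Z$-paths into an extra layer. Take new atoms $o$ and $c_{p,i}$, for $p\in P$ and $i\le n-2$; the latter are called \emph{tags}. For formulas over $P$ of $\nb$-depth at most $n-2-i$, let $\sigma_i$ commute with $\bot$ and $\to$, and put
\begin{gather*}
\sigma_i(p)=\lozenge(c_{p,i}\land\db^{n-1-i}\top),\\
\sigma_i(\square B)=\square(o\to\sigma_i(B)),\qquad\sigma_i(\nb B)=\nb\sigma_{i+1}(B).
\end{gather*}

\begin{lemma}[Restoring harmony]\label{lem:code}
Below, $B$ ranges over the domain of $\sigma_i$.
\begin{enumerate}
\item For every $n$-chain $\M$ there is a free $(n-1)$-chain $\N$ on its first $n-1$ layers such that $\N,w\models B$ iff $\M,w\models\sigma_i(B)$, for all $w$ in layer $i\le n-2$.
\item For every free $(n-1)$-chain $\N$ there is an $n$-chain $\M$, containing the worlds of $\N$ in the same layers, such that this equivalence holds at all worlds of $\N$. The other worlds of $\M$ have no $R$-successors.
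\end{enumerate}
\end{lemma}
\begin{proof}
1. Delete the last layer and all $R$-edges whose target refutes $o$. Since $Z$-related worlds agree on $o$, the conditions \textsf{forth} and \textsf{back} survive. Make $p$ true at $w\in W_i$ iff $\M,w\models\sigma_i(p)$. The equivalence follows by induction on $B$.

2. For each tag $c$ and each old world $w$, add a world $w^c$ to the layer of $w$, with $wRw^c$. For each tag $c$ and each $j<n$, add a world $d^c_j$ to layer $j$. The only atom true at an old world is $o$, and the only atom true at $w^c$ or $d_j^c$ is $c$. Add the following $Z$-edges:
\begin{itemize}
\item $w^cZv^c$ whenever $wZv$;
\item $d^c_jZd^c_{j+1}$ for $j+1<n$;
\item $w^cZd^c_{i+1}$ whenever $c=c_{p,i}$, $w$ is in layer $i$, and $\N,w\models p$.
\end{itemize}
Clearly \textsf{harmony} holds. The first kind of edge preserves \textsf{forth} and \textsf{back} at old pairs, and these conditions are vacuous at new pairs. The second kind makes every $Z_j$ non-empty. So $\M$ is an $n$-chain.

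Let $w$ be an old world in layer $i$, and let $c=c_{p,i}$. The only $R$-successor of $w$ satisfying $c$ is $w^c$. A $Z$-path from $w^c$ reaches layer $n-1$ only through the worlds $d^c_j$, and it can enter these only at its first step. Hence $\M,w\models\sigma_i(p)$ iff $\N,w\models p$. The $Z$-successors of $w$, and its $R$-successors satisfying $o$, are exactly its successors in $\N$. The equivalence follows by induction.
\end{proof}

\begin{proposition}\label{prop:glower}
For finite $n\ge2$, the relation $\models^g_n$ is $(n-1)$-EXPTIME-hard.
\end{proposition}
\begin{proof}
Put $h=n-2$, and take a language in $(h+1)$-EXPTIME with an alternating machine as in (F2). Given an input $x$, choose $m>|x|$, polynomial in $|x|$, such that the machine uses fewer than $\exp_h(m)$ cells.

In polynomial time we construct a queue machine $Q$ that has a $T_h$-run iff $x$ is accepted. While reading $\circ^{T_h}\bullet$, it writes $x$ followed by blanks, and marks the scanned cell. From then on it treats the queue as a circular tape, passing the cells through a one-cell buffer in its finite control. Whenever the marked cell reaches the front, $Q$ performs a transition of the Turing machine, with the same existential or universal branching. It moves the mark either to the buffered cell or to the next cell read. After acceptance $Q$ loops forever, and after rejection it has no transition. Since the Turing machine halts on all branches, $Q$ is as required.

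With a new atom $r$, let $P$ consist of $r$ and the atoms of $\Run_h(Q)$, and put
\[
G=\sigma_0\bigl(r\to(\square r\land\Run_h(Q))\bigr),\qquad H=\neg\sigma_0\bigl(r\land\Init(Q)\bigr).
\]
These formulas have polynomial size. The formula $\sigma_0(r)$ can hold only in layer $0$, and only at a world with an $R$-successor. We show that $Q$ has a $T_h$-run iff $G\not\models^g_nH$. This suffices, as deterministic time classes are closed under complement.

Given a run, take the free $(n-1)$-chain of Lemma~\ref{lem:timer}(2), make $r$ true throughout layer $0$, and apply Lemma~\ref{lem:code}(2). In the resulting $n$-chain, $G$ holds at the old worlds of layer $0$ by that lemma, and elsewhere because $\sigma_0(r)$ is false. The root of the run refutes $H$.

Conversely, suppose that $G$ is valid in an $n$-chain and $H$ fails at $w$. Then $w$ is in layer $0$. In the free chain of Lemma~\ref{lem:code}(1), the worlds of layer $0$ satisfying $r$ form an $R$-closed set. It contains $w$, which satisfies $\Init(Q)$, and $\Run_h(Q)$ holds throughout it. By Lemmas~\ref{lem:timer}(1) and~\ref{lem:run}, $Q$ has a $T_h$-run.
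\end{proof}

\subsection{Infinite chains}

The next proposition completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}
The relation $\models^g_\omega$ is undecidable.
\end{proposition}
\begin{proof}
Given a tile system, take atoms $o$ and $c_\theta$ for $\theta\in\Theta$, and put $Y_\theta=\lozenge(c_\theta\land\db\nb\bot)$. Let $G$ say that if $o$ holds, then $\lozenge o$ and $\db\top$ hold, exactly one $Y_\theta$ holds, and for all $\theta$,
\[
Y_\theta\to\square\Bigl(o\to\bigvee_{(\theta,\theta')\in\Hor}Y_{\theta'}\Bigr)\land\nb\bigvee_{(\theta,\theta')\in\Ver}Y_{\theta'}.
\]
We claim that the system tiles $\mathbb N\times\mathbb N$ iff $G\not\models^g_\omega\neg o$.

Suppose that $G$ is valid and $o$ holds at $w_{0,0}$. By $G$ and \textsf{harmony}, there is an infinite path $w_{0,0}Zw_{0,1}Z\cdots$ of worlds satisfying $o$. Given such a path $(w_{i,j})_j$, choose an $R$-successor $w_{i+1,0}$ of $w_{i,0}$ satisfying $o$. By \textsf{forth}, it begins another such path with $w_{i,j}Rw_{i+1,j}$ for all $j$. Assigning to $(i,j)$ the tile $\theta$ for which $Y_\theta$ holds at $w_{i,j}$ gives a tiling.

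Conversely, take a tiling. Layer $j$ consists of worlds $w_{i,j}$, at which only $o$ is true, and worlds $w^\theta_{i,j}$ and $d^\theta_j$, at which only $c_\theta$ is true. Let the $R$-successors of $w_{i,j}$ be $w_{i+1,j}$ and all $w^\theta_{i,j}$. Put $w_{i,j}Zw_{i,j+1}$ and $w^\theta_{i,j}Zw^\theta_{i,j+1}$, and put $w^\theta_{i,j}Zd^\theta_{j+1}$ iff $(i,j)$ has tile $\theta$. There are no other edges. This is an $\omega$-chain, and $Y_\theta$ holds at $w_{i,j}$ iff $(i,j)$ has tile $\theta$. So $G$ is valid and $\neg o$ is not.
\end{proof}

\section{A logic for bisimilarity}\label{sec:max}

An $n$-chain is \emph{functional} if each $Z_i$ is a partial function. It is \emph{maximal} if each $Z_i$ is the largest bisimulation between the Kripke models on $W_i$ and $W_{i+1}$. Let $\LF^n$ be $\LB^n$ with the additional scheme
\[
\textbf{(FUN)}\qquad\db A\to\nb A.
\]

\begin{theorem}\label{thm:max}
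Let $2\le n\le\omega$, and recall that $\At$ is denumerable.
\begin{enumerate}
\item $\LF^n$ is sound and strongly complete for functional $n$-chains.
\item $\LF^n$ is sound and weakly complete for maximal $n$-chains. Local consequence over maximal $n$-chains is not compact.
\item Satisfiability over either class is PSPACE-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Soundness in item 1 is clear. The scheme (FUN) makes the canonical relation $Z$ a partial function, and the construction of Lemma~\ref{lem:layer} preserves this. So the proof of Theorem~\ref{thm:complete} gives item 1.

In a maximal chain, two bisimilar worlds of the same layer have the same $Z$-successors. By induction, they satisfy the same formulas. Any two $Z$-successors of a world are bisimilar, so (FUN) is valid. Thus $\LF^n$ is sound for maximal chains.

For the rest, we iterate the translation of \cite{BSY}. Given $A$, let $k$ and $d$ be as in Section~\ref{sec:local}, and take new atoms $e_1,\dots,e_k$. For $i\le k$, let $\tau_i$ fix atoms and commute with $\bot$, $\to$ and $\square$. Put $\tau_i(\nb B)=e_{i+1}\to\tau_{i+1}(B)$ for $i<k$, and $\tau_k(\nb B)=\top$. Define
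\[
E=\bigwedge_{1\le i\le k}(e_i\to\square e_i)\land\bigwedge_{1\le i<k}(e_{i+1}\to e_i),\qquad A^*=\tau_0(A)\land\bigwedge_{j\le d}\square^jE.
\]
The basic formula $A^*$ has polynomial size. We prove two claims.

\emph{If $A$ is satisfiable in a functional $n$-chain, then $A^*$ is satisfiable in $K$.} Truncate, and renumber the layers so that $A$ holds in layer $0$. Let $z^i$ be the $i$-fold composite of $Z$, a partial function from $W_0$ to $W_i$. Make $e_i$ true exactly on its domain. By \textsf{forth}, this domain is $R$-closed, so $E$ holds throughout $W_0$. By functionality and the three bisimulation conditions, $z^i$ is a bounded morphism for $R$ on its domain and preserves the atoms of $A$. Induction on subformulas $B$ of $A$ now shows that $z^i(v)\models B$ iff $v\models\tau_i(B)$. Take $i=0$.

\emph{If $A^*$ is satisfiable in $K$, then $A$ is satisfiable in an $n$-chain that is both functional and maximal.} Take a finite tree model of $A^*$ and cut it at depth $d$. Then $\tau_0(A)$ still holds at the root, and $E$ holds everywhere. For each node $v$, make an unused atom true at $v$ alone. Let layer $0$ be this tree. For $1\le i\le k$, let layer $i$ be a copy of the submodel on the nodes satisfying $e_i$, and let later layers be empty. Link the copies of each node in consecutive layers, and pad. By $E$, this is a functional $n$-chain. The added atoms prevent any unlinked worlds of consecutive layers from being bisimilar, so it is maximal. By induction on subformulas $B$ of $A$, the copy of $v$ in layer $i$ satisfies $B$ iff $v\models\tau_i(B)$. This proves the claim.

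The two claims, item 1 and soundness show that four conditions are equivalent: $A$ is $\LF^n$-consistent; $A$ is satisfiable in a functional $n$-chain; $A^*$ is satisfiable in $K$; and $A$ is satisfiable in a maximal $n$-chain. This gives weak completeness and the upper bound in item 3. The lower bound follows from (F1), since any Kripke model can be padded to a functional chain.

Finally, consider
\[
\{\lozenge(\square\bot\land\db\top),\ \lozenge(\square\bot\land\nb\bot)\}\cup\{\square p:p\in\At\}.
\]
This set holds in a functional chain, at a world with two dead-end successors that satisfy all atoms and of which just one has a $Z$-successor. So each finite subset is satisfiable in a maximal chain. The whole set is not, because the two dead ends it requires are bisimilar and would have the same $Z$-successors.
\end{proof}

\section{Related work}\label{sec:related}

The closest work is \cite{BSY}, from which we take the language, the axioms other than (NTS$_n$), and the translation iterated in Section~\ref{sec:max}. Its authors also note that (FUN) expresses partial functionality. Their paper treats two models and does not determine the complexity of global consequence. Unlike its main proofs, ours have not been machine-checked.

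The conditions \textsf{back} and \textsf{forth} are known as left commutativity and the Church--Rosser property in the theory of products with expanding domains \cite{KZ,GKWZ06}; see \cite{CFJS} for recent completeness results. The canonicity argument of Section~\ref{sec:completeness} is standard there, as are growing trees of types. Hampson \cite{Hampson} proved that the one-variable fragment of first-order $K$ over expanding domains is PSPACE-complete, and Proposition~\ref{prop:upper} applies the same principle of slowly growing domains to trees. We claim no novelty for these techniques. Proposition~\ref{prop:gupper} combines quasimodels \cite{GKWZ03} with elimination in the style of Pratt \cite{Pratt}.

Lower bounds for products do not carry over directly, since domains in a chain may expand and atoms are constant along $Z$. Indeed, the answers differ. G\"oller, Jung and Lohrey \cite{GJL} proved that satisfiability in $K\times K$ is $k$-NEXPTIME-complete when the smaller of the two modal depths is $k$, whereas bounding the number of layers of a chain gives PSPACE. Our tiling reductions follow the pattern familiar from products \cite{Marx,GKWZ03}, with data stored in the shape of $Z$ rather than in atoms. The timers of Section~\ref{sec:global} adapt the yardsticks of \cite{Stockmeyer,HV}; the latter paper uses them for logics of knowledge and time with similar commutation conditions.

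\section{Conclusion}\label{sec:conclusion}

\paragraph{Recap.}
We have axiomatised chains of bisimulations of every length up to $\omega$ and classified their two main decision problems. Each class in the table is matched by a hardness result.
\begin{center}
\begin{tabular}{lcc}
 & fixed finite $n\ge2$ & $n=\omega$\\\hline
satisfiability & PSPACE & NEXPTIME\\
global consequence & $(n-1)$-EXPTIME & undecidable\\
satisfiability, functional or maximal links & PSPACE & PSPACE
\end{tabular}
\end{center}

\paragraph{Discussion.}
For two models, the modality $\nb$ adds nothing to the complexity of either problem. From three models on, a world can have $Z$-successors that are bisimilar but continue differently along the chain. A single formula evaluated at a world needs only polynomially many such descendants at a time when $n$ is fixed. A global premise can keep creating new ones, and this is what makes the timers possible.

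\paragraph{Open challenges.}
We have not treated chains of transitive models, languages with the converse of $\nb$, or global consequence over maximal chains. The proof of Theorem~\ref{thm:max}(2) uses unboundedly many spare atoms, so it also leaves open the logic of bisimilarity over a fixed finite set of atoms.

\end{document}
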